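# Probabilistic Epistemic Logic for Communication Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper asks what the shape of a finite connected network forces on the probabilistic beliefs of observers who each see one channel. Messages range over countable sets. It gives a sound, complete, and decidable logical system for nested beliefs and expectations, in which a single axiom reflects the shape of the network. It then classifies all networks for the language of linear probability inequalities with common knowledge. Validity is decidable if at most one channel is a bridge with channels on both of its sides. Otherwise it is $\Pi^1_1$-complete, even if the only belief operator is "with probability at least $\theta$" for one fixed rational $0<\theta<1$. For $\theta=1$, validity is decidable on every network.

## 1. INTRODUCTION

This paper is about the beliefs of eavesdroppers in randomized protocols. Consider the noisy Telephone game in Figure 1. Party $P$ sends a fair random bit over channel $a$. Each of $Q$, $R$, and $S$ passes on the bit that it receives, flipping it with probability $0.1$.

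$$P\xrightarrow{\quad a\quad}Q\xrightarrow{\quad b\quad}R\xrightarrow{\quad c\quad}S\xrightarrow{\quad d\quad}T$$

**Figure 1: Noisy Telephone Game.**

Kane and Naumov [10] write $\Box_a\varphi$ if $\varphi$ holds on all runs with the given value of $a$. They axiomatized this modality for chains, and Naumov and Tao [14] did so for general graphs. In the noisy game, however, all sixteen runs are possible, so no channel knows anything about the other three bits.

The channels still have informative beliefs. An observer who sees $a=1$ assigns probability $0.82$ to $c=1$. We write this as $\mathsf{Pr}_a(c=1)=0.82$, and we abbreviate $\mathsf{Pr}_a\varphi\ge\theta$ to $\Box^\theta_a\varphi$. The basic principle of [10], $\Box_ap_c\to\Box_bp_c$ for a proposition $p_c$ about $c$, fails for $\Box^{0.8}$ on the run $(1,0,0,0)$. Other principles hold for every randomized protocol on this chain:

$$\Box_a^{0.99}p_c\to\Box_a^{0.9}\Box_b^{0.9}p_c,$$

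$$\mathsf{Pr}_b(p_a\wedge p_c)=\mathsf{Pr}_b\,p_a\cdot\mathsf{Pr}_b\,p_c.$$

Our first result, Theorem 1, is a complete axiomatization of such principles for every finite connected network. Its language has one expectation operator per channel, arbitrary sums and products, and threshold tests on quantities known to a single channel. The logic is decidable and has the finite model property.

Our second result, Theorem 2, determines when an axiomatization remains possible after common knowledge is added. Call a channel a *gateway* if deleting it leaves two components that both contain channels. The complexity of validity depends only on the number of gateways:

| Language with common knowledge | No gateway | One gateway | Two or more |
|---|---|---|---|
| knowledge $\Box_e$ | decidable | decidable | decidable |
| $\Box_e^\theta$ for one rational $0<\theta<1$ | decidable | decidable | $\Pi^1_1$-complete |
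| linear inequalities | decidable | decidable | $\Pi^1_1$-complete |
| polynomial inequalities | decidable | $\Pi^1_1$-complete | $\Pi^1_1$-complete |

Each inequality here compares probabilities assigned by a single channel. The chain in Figure 1 has two gateways. On this chain, replacing "certainly" by "with probability at least 99%" turns a decidable logic into one with no recursive axiomatization.

If a chain is read as a timeline, as suggested in [10], then a protocol is a Markov process. Undecidability is known for first-order probability logic [1] and for probabilistic temporal logics with unbounded time [3, 12]. Our lower bounds use no quantifiers, no temporal operators, and at most four moments of time.

Without a network, the logic of linear inequalities with common knowledge is decidable [6], and Halpern [8] axiomatized it under a common prior. Our syntax draws on [6, 7, 9]. The completeness proof uses three known ideas: separation of convex sets by bets [17], Lipman's observation that beliefs of bounded order with a common support admit a common prior [11], and one-time pads along disjoint paths [4, 14]. The lower bound uses an agreement argument in the style of Aumann [2] on a structure resembling Rubinstein's electronic mail game [16]. Counters are also stored in probabilities in [3], and two-sided conditional constraints are used to obtain infinite supports in [18].

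## 2. SYNTAX AND SEMANTICS

A *network* is a finite connected undirected graph with at least one edge and no loops. Parallel edges are allowed. Vertices are called *parties* and edges are called *channels*. We fix a network and denote its set of channels by $Ch$.

DEFINITION 1. *Channel $g$ separates sets $A,B\subseteq Ch$ if, after the edge $g$ is deleted, no connected component contains both a channel from $A$ and a channel from $B$. A bridge is a channel whose deletion disconnects the network. A gateway is a bridge whose deletion leaves a channel in both components.*

In particular, every channel $g$ separates $\{g\}$ and $Ch$.

By *definable* we mean first-order definable, without parameters, in the ordered field of real numbers. The theory of this field is decidable and eliminates quantifiers [19]. It also has *definable choice*: every definable relation contains the graph of a definable function with the same domain [5]. An *operation* is a definable function $\mathbb R^n\to\mathbb R$ that is bounded on bounded sets. Operations are named by their defining formulas.

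Each channel $e$ has its own countably infinite set $P_e$ of atomic propositions. We treat them as quantities with values $0$ and $1$.

DEFINITION 2. *The sets of terms $T(A)$, for $A\subseteq Ch$, are the least sets such that*

1. *$P_e\subseteq T(A)$ for each $e\in A$,*
2. *$\mathsf E_et\in T(A)$ for each $e\in A$ and $t\in T(Ch)$,*
3. *$T(A)$ contains the rational numbers and is closed under sums and products,*
4. *$f(t_1,\dots,t_n)\in T(A)$ if $f$ is an operation and $t_1,\dots,t_n\in T(\{e\})$ for one $e\in A$.*

*A formula is a Boolean combination of inequalities $t\ge0$, where $t\in T(Ch)$.*

Subtraction, $\le$, $<$, and $=$ are the usual abbreviations. Members of $P_e$ and terms $\mathsf E_et$ are the *primitive terms of channel $e$*. Every term is a definable function of its maximal primitive subterms.

DEFINITION 3. *A model consists of nonempty, at most countable sets $V_e$, a probability distribution $\mu$ on $\prod_eV_e$, and a truth value $Tr(v,p)\in\{0,1\}$ for each $v\in V_e$ and $p\in P_e$. It is finite if all $V_e$ are finite. A run is a tuple $r$ with $\mu(r)>0$. A model is a protocol if $\mu(r)$ is proportional to*

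$$\prod_{\text{parties }u}w_u(r),$$

*where each weight $w_u(r)\ge0$ depends only on the values of the channels incident to $u$.*

For instance, suppose that the parties exchange finitely many messages on a fixed schedule, using private randomness. Then the transcripts of the channels form a protocol. The weight $w_u$ is the probability that $u$ produces its outgoing messages when fed its incoming ones.

DEFINITION 4. *The value $t^r$ of a term on a run $r$ is given by $p^r=Tr(r(e),p)$ for $p\in P_e$, by*

$$(\mathsf E_et)^r=\sum_{\text{runs }r'}\mu\big(r'\mid r'(e)=r(e)\big)\,t^{r'},$$

*and by the ordinary meaning of constants, sums, products, and operations. We write $r\Vdash\varphi$ if these values satisfy $\varphi$. A formula is valid if it holds on all runs of all protocols.*

By induction, every term is bounded on the set of runs, so the sum converges. The value of a term in $T(A)$ depends only on the restriction $r|_A$.

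Let $\Phi(A)$ be the set of Boolean combinations of inequalities $t\ge0$ in which $t\in T(\{e\})$ for some $e\in A$. Used as a formula, an atomic proposition $p$ means $p\ge1$. The indicator function of $[0,\infty)$ is an operation, and Boolean connectives are polynomials on $\{0,1\}$. Hence each $\varphi\in\Phi(A)$ has an indicator term $[\varphi]\in T(A)$. We define

$$\mathsf{Pr}_e\varphi:=\mathsf E_e[\varphi],\qquad\Box_e^\theta\varphi:=(\mathsf{Pr}_e\varphi\ge\theta),\qquad\Box_e\varphi:=\Box^1_e\varphi.$$

Since all runs have positive probability, $\Box_e\varphi$ says that $\varphi$ holds on all runs with the same value of $e$, as in [10].

## 3. AXIOMS

An *arithmetic tautology* is a formula that is true under every assignment of real numbers to its maximal primitive subterms that gives atomic propositions values in $\{0,1\}$. The set of arithmetic tautologies is decidable. Our system contains all of them and the following axioms.

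1. Additivity: $\mathsf E_e(s+t)=\mathsf E_es+\mathsf E_et$.
2. Self-Awareness: $\mathsf E_es=s$, where $s\in T(\{e\})$.
3. Gateway: $\mathsf E_e(s\cdot t)=\mathsf E_e(s\cdot\mathsf E_gt)$, where $e\in A$, $s\in T(A)$, $t\in T(B)$, and $g$ separates $A$ and $B$.

The inference rules are Modus Ponens and Positivity:

$$\frac{t\ge0}{\mathsf E_et\ge0\ \wedge\ (t>0\to\mathsf E_et>0)}.$$

The notation $\vdash\varphi$ means that $\varphi$ is a theorem of this system.

## 4. EXAMPLES

We derive several principles, including the two displayed in the introduction. Propositions 1 and 4 are used later.

PROPOSITION 1. *If $s\in T(\{e\})$, then $\vdash\mathsf E_e(st)=s\,\mathsf E_et$. For any terms $s$ and $t$, if $\vdash s\le t$, then $\vdash\mathsf E_es\le\mathsf E_et$.*

PROOF. The Gateway axiom with $A=\{e\}$ and $g=e$ gives $\mathsf E_e(st)=\mathsf E_e(s\,\mathsf E_et)$. The right side equals $s\,\mathsf E_et$ by Self-Awareness. For the second claim, apply Positivity to $t+(-1)s\ge0$, and then use Additivity and the first claim. □

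Consequently, provably equal terms may replace each other in any context. In the next three propositions, $g$ separates $A$ and $B$, and $e\in A$.

PROPOSITION 2. *If $s\in T(A)$ and $t\in T(B)$, then $\vdash\mathsf E_et=\mathsf E_e\mathsf E_gt$ and $\vdash\mathsf E_g(st)=\mathsf E_gs\cdot\mathsf E_gt$.*

PROOF. The first equality is the Gateway axiom with the factor $1$. For the second, note that $g$ also separates $A\cup\{g\}$ and $B$. Thus $\vdash\mathsf E_g(st)=\mathsf E_g(s\,\mathsf E_gt)$, and Proposition 1 applies. □

PROPOSITION 3. *If $\psi\in\Phi(B)$ and $\varepsilon,\delta\in(0,1)$ are rational, then*

$$\vdash\Box_e^{1-\varepsilon\delta}\psi\to\Box_e^{1-\varepsilon}\Box_g^{1-\delta}\psi.$$

PROOF. Proposition 1 gives $\vdash\mathsf{Pr}_g\psi\le1$. Hence $\vdash\delta(1-[\Box_g^{1-\delta}\psi])\le1-\mathsf{Pr}_g\psi$. Applying $\mathsf E_e$ and Proposition 2, we obtain $\vdash\delta(1-\mathsf{Pr}_e\Box_g^{1-\delta}\psi)\le1-\mathsf{Pr}_e\psi$. □

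PROPOSITION 4. *If $\varphi\in\Phi(A)$ and $\psi\in\Phi(B)$, then*

$$\vdash\Box_e(\varphi\vee\psi)\leftrightarrow\Box_e(\varphi\vee\Box_g\psi).$$

PROOF. Let $u=[\neg\varphi]\,\mathsf E_g[\neg\psi]$ and $u'=[\neg\varphi][\neg\Box_g\psi]$. These terms are provably nonnegative, and $\vdash u=0\leftrightarrow u'=0$. By the Gateway axiom, the left side of the claim is equivalent to $\mathsf E_eu=0$. The right side is equivalent to $\mathsf E_eu'=0$.

Put $z=[\mathsf E_eu=0]\in T(\{e\})$. Positivity gives $\vdash\mathsf E_eu=0\to u=0$, so $\vdash zu'=0$. By Proposition 1, $\vdash z\,\mathsf E_eu'=0$. This is the implication from left to right. The converse follows by exchanging $u$ and $u'$. □

## 5. SOUNDNESS

Arithmetic tautologies are valid, and Modus Ponens preserves validity. The lemmas below cover the rest of the system. We write $\mathbb E[\,\cdot\mid A]$ for conditional expectation given the values of the channels in $A$.

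LEMMA 1 (ADDITIVITY, SELF-AWARENESS). *Axioms 1 and 2 are valid.*

PROOF. Conditional expectation given $r(e)$ is linear and fixes every function of $r(e)$. □

LEMMA 2 (POSITIVITY). *The Positivity rule preserves validity.*

PROOF. The number $(\mathsf E_et)^r$ is an average of values of $t$ on runs, in which $t^r$ has positive weight. □

LEMMA 3. *In a protocol, if $g$ separates $A$ and $B$, then $r|_A$ and $r|_B$ are independent given $r(g)$.*

PROOF. Delete $g$. Let $A'$ consist of the channels in the components that meet $A$, and let $B'$ consist of the channels in the other components. Then $A\subseteq A'\cup\{g\}$ and $B\subseteq B'\cup\{g\}$. Each weight depends only on $A'\cup\{g\}$ or only on $B'\cup\{g\}$. Thus, for fixed $r(g)$, the probability $\mu(r)$ is a function of $r|_{A'}$ times a function of $r|_{B'}$. □

LEMMA 4 (GATEWAY). *Axiom 3 is valid.*

PROOF. By Lemma 3, $\mathbb E[st\mid A\cup\{g\}]=s\cdot\mathbb E[t\mid\{g\}]$. Since $e\in A$, conditioning both sides on $r(e)$ gives the axiom. □

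## 6. COMPLETENESS

Three preliminary lemmas remove the network from the problem. The first moves the Gateway axiom into a normal form. The other two turn a finite model into a protocol.

A *cluster* is a connected component of the graph obtained by deleting all bridges. Its *block* is the set of channels with an endpoint in it. The clusters and bridges form a tree. Starting from any cluster, we can therefore list the clusters so that the $j$-th one, for $j\ge2$, is joined to an earlier one by a bridge $g_j$. Let $K_1,\dots,K_m$ be the corresponding blocks. Then $g_j$ separates $K_1\cup\dots\cup K_{j-1}$ and $K_j$, and it is their only common channel.

DEFINITION 5. *A term or formula is normal if, for each of its subterms $\mathsf E_et$, there is a block $K$ with $e\in K$ and $t\in T(K)$. A block model is a model in which $\mu(r)=\prod_jh_j(r|_{K_j})$ for some nonnegative functions $h_j$.*

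LEMMA 5. *Every term in $T(A)$ is provably equal to a normal term in $T(A)$.*

PROOF. We use structural induction. The only case that needs an argument is $\mathsf E_et$ with $t$ already normal. List the blocks so that $e\in K_1$. Expand $t$ as a sum of products of normal terms, each belonging to some $T(\{x\})$. By Additivity, it is enough to treat one product. Group its factors as $t_1\cdots t_m$ with $t_j\in T(K_j)$. If $m>1$, the Gateway axiom gives

$$\vdash\mathsf E_e(t_1\cdots t_m)=\mathsf E_e(t_1\cdots t_{m-1}\cdot\mathsf E_{g_m}t_m).$$

The last factor is normal and belongs to $T(K_i)$ for some $i<m$, so it can be absorbed into $t_i$. Repeating this step, we reach a term $\mathsf E_et'$ with $t'\in T(K_1)$ normal. □

LEMMA 6. *For every finite model $M$ there is a finite block model $M^*$ with the same marginal distribution on each block. Every run of $M$ is a run of $M^*$, and each normal term has the same value on it in both models.*

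PROOF. Keep the sets $V_e$ and the function $Tr$, and let

$$\mu^*(r)=\mu(r|_{K_1})\prod_{j\ge2}\mu\big(r|_{K_j}\mid r(g_j)\big),\tag{1}$$

where a probability conditioned on a null event is $0$. This distribution samples the blocks one after another, and by induction on $j$ it has the same marginal on $K_j$ as $\mu$. If $\mu(r)>0$, then all factors are positive.

By induction, each normal primitive term of a channel $e$ is the same function of $r(e)$ in both models. Indeed, consider $\mathsf E_et$ with $e\in K$ and $t\in T(K)$. The term $t$ is the same function of $r|_K$ in both models, and $r|_K$ has the same distribution. □

LEMMA 7. *For every finite block model $M$ there is a finite protocol whose runs have the form $e\mapsto(r(e),s(e))$, where $r$ is distributed as in $M$ and each single $s(e)$ is independent of $r$. Every term has the same value on such a run as on $r$.*

PROOF. For each $j$, identify $\prod_{e\in K_j}V_e$ with a cyclic group and appoint a leader of the $j$-th cluster. Every edge of a cluster lies on a cycle in that cluster. By Menger's theorem, each other party of the cluster is joined to the leader by two edge-disjoint simple paths inside the cluster. Fix such a pair of paths for each party.

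A channel $e$ carries a main value $r(e)\in V_e$, which determines its atomic propositions. It also carries a tuple $s(e)$ of group elements, called shares, with one share for each chosen path through $e$. The parties impose the following requirements.

- Each party requires that the share of every path passing through it be forwarded unchanged.
- Each party other than the leader computes the difference $z$ of the shares on its own two paths. It requires the main values of its channels to agree with $z$.
- The leader requires all pairs of paths to have the same difference $z$, and the main values of its channels to agree with $z$. A leader who is alone in its cluster simply reads $z=r|_{K_j}$.

A party has weight $0$ if one of its requirements fails. Otherwise its weight is $h_j(z)$ if it is the leader, and $1$ if it is not.

Every channel of $K_j$ has an endpoint in the cluster, so the requirements force $z=r|_{K_j}$. Thus $r$ has distribution $\mu$, and each pair of paths carries $k$ and $k+r|_{K_j}$ for its own independent uniform $k$. A channel lies on at most one path of each pair. Hence $s(e)$ is uniform and independent of $r$.

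It follows that conditioning on $(r(e),s(e))$ and conditioning on $r(e)$ give the same distribution of $r$. The last claim now follows by induction on terms. □

THEOREM 1. *If $\nvdash\varphi$, then $\varphi$ is false on some run of a finite protocol.*

PROOF. By Lemma 5 and soundness, we may assume that $\varphi$ is normal. By Lemmas 6 and 7, it suffices to refute $\varphi$ in a finite model.

Let $\Sigma$ be the list of all primitive subterms of $\varphi$, at any depth, and let $\Sigma_e$ be the list of those of channel $e$. A *state* is a vector $w\in\mathbb R^\Sigma$ that gives atomic propositions values in $\{0,1\}$. A term $t$ whose maximal primitive subterms lie in $\Sigma$ has a value $t(w)$ on each state.

For a definable set $W$ of states, quantifier elimination lets us write "$\Sigma\in W$" as a formula. We call $W$ *provable* if $\vdash\Sigma\in W$. The set of all states is provable, and so are finite intersections of provable sets.

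DEFINITION 6. *A state $w$ is $e$-supported in $W$ if there is a finitely supported probability distribution $\lambda$ on the states of $W$ that agree with $w$ on $\Sigma_e$, such that $\lambda(w)>0$ and*

$$\sum_{w'}\lambda(w')\,t(w')=w(\mathsf E_et)\qquad\text{for each }\mathsf E_et\in\Sigma_e.$$

LEMMA 8. *For every provable set $W$ and channel $e$, there is a provable set $W'\subseteq W$ all of whose states are $e$-supported in $W$.*

PROOF. Let $\mathsf E_et_1,\dots,\mathsf E_et_k$ be the expectation terms in $\Sigma_e$, and put

$$d(w)=\big(t_i(w)-w(\mathsf E_et_i)\big)_{i\le k}\in\mathbb R^k.$$

For $x\in\mathbb R^{\Sigma_e}$, let $Z_x$ be the cone of all finite nonnegative combinations of the vectors $d(w)$ with $w\in W$ and $w|_{\Sigma_e}=x$. It includes the empty combination $0$. By Carathéodory's theorem, $k$ summands suffice, so the relation $v\in Z_x$ is definable.

Call $x$ *bad* if $Z_x$ is not a linear subspace. In that case $0$ is not in the relative interior of $Z_x$. The supporting hyperplane theorem gives a unit vector $h$ such that $h\cdot v\ge0$ for all $v\in Z_x$, with strict inequality for some $v\in Z_x$. By definable choice, we can take $h=h(x)$ to be a definable function of $x$. Set $h(x)=0$ if $x$ is not bad.

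The coordinates $h_i$ are bounded, so they are operations. Consider the term

$$u=\sum_{i\le k}h_i(\Sigma_e)\,(t_i-\mathsf E_et_i).$$

It is the payoff of a bet that $e$ regards as fair and that cannot lose. Formally, $\Sigma\in W\to u\ge0$ is an arithmetic tautology, so $\vdash u\ge0$. Additivity, Self-Awareness, and Proposition 1 give $\vdash\mathsf E_eu=0$. By Positivity, $\vdash u=0$. Hence the set $\{w\in W\mid u(w)=0\}$ is provable.

Replace $W$ by this set. If $x$ was not bad, then $Z_x$ is unchanged. If $x$ was bad, then the dimension of the span of $Z_x$ drops. After $k$ repetitions of this step we obtain a provable set $W'$ for which no $x$ is bad.

Now let $w\in W'$ and $x=w|_{\Sigma_e}$. Since $Z_x$ is a subspace, it contains $-d(w)$. Thus $d(w)+\sum_ic_id(w_i)=0$ for finitely many $c_i\ge0$ and states $w_i\in W'$ that agree with $w$ on $\Sigma_e$. Normalizing the coefficients gives $\lambda$. □

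Let $W_0$ be the set of all states. Let $W_{k+1}$ be the intersection, over all channels, of the sets that Lemma 8 gives for $W_k$. Each $W_k$ is provable, and every state of $W_{k+1}$ is $e$-supported in $W_k$ for every $e$. The *depth* of a term is the nesting depth of its expectation operators.

LEMMA 9. *For every $w\in W_n$ there is a run $r$ of a finite model such that $t^r=w(t)$ for all $t\in\Sigma$ of depth at most $n$.*

PROOF. We build a finite tree. Each node $z$ has a rank $k$, a state $w_z\in W_k$, and a mass $m_z>0$. For each channel $e$, the nodes are partitioned into $e$-cells. The root has rank $n$, state $w$, and mass $1$.

Suppose that a node $z$ of rank $k$ does not yet belong to an $e$-cell. If $k=0$, its $e$-cell is $\{z\}$. Otherwise, take a distribution $\lambda$ showing that $w_z$ is $e$-supported in $W_{k-1}$. For each $w'\ne w_z$ in the support of $\lambda$, create a child of $z$ with rank $k-1$, state $w'$, and mass $m_z\lambda(w')/\lambda(w_z)$. These children and $z$ form an $e$-cell. The masses in this cell are proportional to $\lambda$, and its states agree on $\Sigma_e$.

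Let $V_e$ be the set of $e$-cells. Choose a node with probability proportional to its mass, and give each channel $e$ the $e$-cell of that node. Atomic propositions in $\Sigma_e$ are evaluated according to the states in the cell.

We claim that on the run of a node $z$ of rank $k$, every member of $\Sigma$ of depth at most $k$ has the value prescribed by $w_z$. We use induction on the depth. Atomic propositions are correct by definition. For a term $\mathsf E_et$ we have $k\ge1$, so the $e$-cell of $z$ was built from a distribution $\lambda$, either at $z$ or at its parent. All nodes of this cell have rank at least $k-1$. By the induction hypothesis, $t$ has the value $t(w_{z'})$ at each node $z'$ of the cell. By Definition 6, the average of these values is $w_z(\mathsf E_et)$.

The run of the root is the required run. □

Let $n$ bound the depths of the terms in $\Sigma$. If all states of $W_n$ satisfied $\varphi$, then $\Sigma\in W_n\to\varphi$ would be an arithmetic tautology, and so $\vdash\varphi$. Hence some state of $W_n$ falsifies $\varphi$. Lemma 9 turns this state into a run of a finite model on which $\varphi$ is false. □

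COROLLARY 1. *Validity is decidable.*

PROOF. The theorems can be enumerated. For given finite value sets and truth values of the relevant atomic propositions, the existence of weights that refute $\varphi$ is a first-order statement about real numbers. By soundness and Theorem 1, the non-theorems can therefore be enumerated too. □

## 7. COMMON KNOWLEDGE

We now add common knowledge to the standard languages of probabilistic belief.

DEFINITION 7. *Polynomial formulas are given by the grammar*

$$\varphi::=p\mid\bot\mid\varphi\to\varphi\mid Q(\mathsf{Pr}_e\varphi_1,\dots,\mathsf{Pr}_e\varphi_n)\ge0\mid C_A\varphi,$$

*where $Q$ is a polynomial with rational coefficients and $\emptyset\ne A\subseteq Ch$. A polynomial formula is linear if every $Q$ has degree at most one. It is a $\theta$-formula if every inequality has the form $\Box_e^\theta\psi$, and a knowledge formula if it is a $1$-formula.*

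As before, $\mathsf{Pr}_e\psi$ is the probability of $\psi$ given the value of $e$. An *$A$-path* is a finite sequence of runs in which any two consecutive runs agree on some channel of $A$. We have $r\Vdash C_A\varphi$ if $\varphi$ holds at the end of every $A$-path that starts at $r$.

The protocol of Lemma 7 preserves these formulas too. Indeed, its $A$-paths project to $A$-paths of $M$. Conversely, each step of an $A$-path of $M$ lifts to the protocol, because $s(e)$ is independent of $r$.

THEOREM 2. *Validity is decidable, and coincides with validity over finite protocols, for*

1. *polynomial formulas, if the network has no gateway,*
2. *linear formulas, if the network has at most one gateway,*
3. *knowledge formulas, on every network.*

*Validity is $\Pi^1_1$-complete, and validity over finite protocols is $\Pi^0_1$-complete, for*

4. *linear formulas, and $\theta$-formulas for any fixed rational $0<\theta<1$, if the network has at least two gateways,*
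5. *polynomial formulas, if the network has at least one gateway.*

### 7.1 Decidable Cases

Fix a protocol $\mathcal P$ and discard the values that occur on no run. Let $\Gamma$ be a finite set of polynomial formulas without common knowledge, closed under subformulas.

DEFINITION 8. *A $\Gamma$-image of $\mathcal P$ is a finite block model $M$, together with maps $\pi_e$ from the values of $e$ in $\mathcal P$ onto the values of $e$ in $M$, such that for every run $r$ of $\mathcal P$, the tuple $\pi(r)=(\pi_e(r(e)))_e$ is a run of $M$ satisfying the same formulas of $\Gamma$ as $r$.*

The *type* of a value $v\in V_e$ is the set of those atomic propositions of $e$ and inequalities in $\mathsf{Pr}_e$ that belong to $\Gamma$ and hold at $v$. The *profile* of a run is the tuple of the types of its values. It prescribes a truth value for every formula of $\Gamma$. Let $\nu$ be the distribution of the profile, and let $\nu_v$ be its distribution given the value $v$.

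LEMMA 10. *Suppose that each value $v'$ of each channel in another model is assigned a type, and that atomic propositions are evaluated according to types. Suppose also that the distribution of the profile given $v'$ equals $\nu_v$ for some value $v$ of $\mathcal P$ with the same channel and type. If $\Gamma$ is linear, it may instead be an average of such distributions. Then on each run, every formula of $\Gamma$ has the truth value prescribed by the profile.*

PROOF. We use induction on formulas. In the case of an inequality, the induction hypothesis shows that the probabilities in it are determined by the distribution of the profile given $v'$. This settles the first alternative. For the second, both a linear inequality and its negation are preserved by averaging. □

LEMMA 11. *In cases 1–3 of Theorem 2, if $\Gamma$ is in the corresponding language, then $\mathcal P$ has a $\Gamma$-image whose size is bounded by a computable function of $\Gamma$.*

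PROOF. Let $N$ be the number of possible profiles. For a channel $e$, group its values $v$ by the support of $\nu_v$. In finite dimension, a countable convex combination of points lies in their convex hull. Apply this fact and Carathéodory's theorem to each group. We obtain a set $V'_e\subseteq V_e$ of at most $N2^N$ values, meeting every group, and numbers $m_v>0$ such that

$$\nu=\sum_{v\in V'_e}m_v\nu_v.$$

Let $\mathrm{rep}_e:V_e\to V'_e$ fix $V'_e$ and send each value to a member of its own group. This map preserves types.

*Case 1.* With no gateway, every bridge ends in a party of degree one. So one block contains all channels, and every model is a block model.

Draw a profile $\tau$ from $\nu$. Then, independently for each $e$, draw $v\in V'_e$ with probability $m_v\nu_v(\tau)/\nu(\tau)$. The resulting run has profile $\tau$. By Bayes' rule, the distribution of $\tau$ given $v$ is $\nu_v$, so Lemma 10 applies. The maps $\pi_e=\mathrm{rep}_e$ preserve the supports of the distributions $\nu_v$. Hence they send each run to a run with the same profile.

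*Case 2.* By case 1, we may assume that there is exactly one gateway $g$. The two blocks containing $g$ then cover $Ch$.

Draw $v\in V'_g$ with probability $m_v$, and then draw $\tau$ from $\nu_v$. Channel $g$ carries $v$, and every other channel $e$ carries the type $\tau_e$. By Lemma 3, the types on the two sides of $g$ are independent under $\nu_v$. So this is a block model.

The profile has distribution $\nu$. Given the value $v$ of $g$, its distribution is $\nu_v$. Given $\tau_e$, it is an average of the distributions $\nu_{v''}$ over the original values $v''$ of $e$ with that type. Thus Lemma 10 applies. Let $\pi_g=\mathrm{rep}_g$, and let the other maps send a value to its type. Again each run is sent to a run with the same profile.

*Case 3.* Repeat the proof of Lemma 5, with conjunctive normal forms in place of sums of products and Proposition 4 in place of the Gateway axiom. This effectively converts each formula of $\Gamma$ to an equivalent normal knowledge formula. By Lemma 7, the equivalence also holds in finite block models.

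Now define types using all subformulas of these normal forms, and let $\pi_e$ send a value to its type. Let $M$ be the distribution of the profile, viewed as a model in which each channel carries its type. By Lemma 10, $\pi$ preserves the normal forms. By Lemma 6, so does the passage from $M$ to $M^*$. Hence $M^*$ is a $\Gamma$-image. □

LEMMA 12. *In cases 1–3 of Theorem 2, every formula $\varphi$ that holds on a run of a protocol holds on a run of a finite block model of computably bounded size.*

PROOF. For $e\in A$, the truth of $C_A\psi$ depends only on the value of $e$. For each subformula $C_A\psi$ of $\varphi$ and each $e\in A$, choose a fresh atomic proposition $p_e\in P_e$ and interpret it in the given protocol as $C_A\psi$. For a subformula $\chi$ of $\varphi$, let $\chi^\circ$ be the result of replacing each maximal common knowledge subformula by a fixed one of its new propositions.

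Let $\kappa$ be the conjunction of the formulas $p_e\leftrightarrow p_{e'}$ and $p_e\to\psi^\circ$, over all subformulas $C_A\psi$ and all $e,e'\in A$. It holds on every run. Fix a channel $e_0$, and let $\Gamma$ be the closure under subformulas of $\Box_{e_0}\kappa$ and all $\chi^\circ$. Take a $\Gamma$-image $M$. Since $\pi_{e_0}$ is onto, $\kappa$ holds on all runs of $M$.

It remains to show, by induction on $\chi$, that $\chi\leftrightarrow\chi^\circ$ holds on all runs of $M$. The only nontrivial case is $\chi=C_A\psi$ with $\chi^\circ=p_e$.

If $p_e$ holds on a run $r'$ of $M$, then $\kappa$ propagates it along every $A$-path from $r'$. So $\psi^\circ$, and hence $\psi$, holds at the end of every such path.

If $p_e$ fails on $r'$, choose an original run $r$ with $\pi_e(r(e))=r'(e)$. Then $p_e$ fails on $r$, so an $A$-path leads from $r$ to a run that falsifies $\psi^\circ$. Its image under $\pi$, preceded by $r'$, is an $A$-path showing that $r'\nVdash C_A\psi$. □

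For fixed finite value sets, set of runs, and truth values of subformulas, the existence of suitable functions $h_j$ is a first-order statement about real numbers. Lemmas 12 and 7 therefore prove parts 1–3 of Theorem 2.

### 7.2 Undecidable Cases

A *machine* has finitely many control states, one of them initial, and finitely many counters that hold natural numbers. Each of its finitely many instructions has a source state, a target state, and one action for each counter. The actions are: keep, increment, decrement (enabled if the counter is positive), test (enabled if it is zero), and guess an arbitrary new value. A *computation* is an infinite sequence of steps from the initial state with all counters zero. It is *bounded* if it visits finitely many configurations.

The existence of a computation is $\Sigma^1_1$-hard. Indeed, a machine can guess a branch of a recursive tree entry by entry and block when it leaves the tree, and the existence of an infinite branch is $\Sigma^1_1$-complete [15]. The existence of a bounded computation is $\Sigma^0_1$-hard. To see this, simulate a deterministic machine while counting its steps, and idle once it halts.

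Suppose that $b$ and $c$ are distinct gateways. Join them by a path, and extend it at each end by a channel from the far side of the gateway. This gives a simple path that begins with channels $a,b$ and ends with channels $c,d$. Here $b$ separates $\{a\}$ and $\{c\}$, and $c$ separates $\{b\}$ and $\{d\}$.

No inequality of our language compares the probabilities of two channels. The next lemma shows that two gateways can nevertheless be forced to hold exactly the same real number. For a formula $\rho$, call a set $D$ of runs *$\rho$-closed* if it contains every run that satisfies $\rho$ and agrees on $b$ or on $c$ with a run of $D$.

LEMMA 13 (AGREEMENT). *Let $p\in P_a$ and $q\in P_d$, let $\rho$ be a Boolean combination of members of $P_b\cup P_c$, and let $D$ be a $\rho$-closed set of runs of a protocol. Suppose that*

$$\mathsf{Pr}_f(\rho\wedge p)=\mathsf{Pr}_f(\rho\wedge q)$$

*holds throughout $D$ for both $f\in\{b,c\}$. Then $\mathsf{Pr}_b\,p=\mathsf{Pr}_c\,q$ on every run of $D$ that satisfies $\rho$.*

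PROOF. Let $U=\mathsf{Pr}_b\,p$ and $V=\mathsf{Pr}_c\,q$. Let $R$ be the indicator of the runs of $D$ that satisfy $\rho$. By Lemma 3, $\mathbb E[p\mid\{b,c\}]=U$ and $\mathbb E[q\mid\{b,c\}]=V$.

Fix $f\in\{b,c\}$ and a value of $f$. If this value does not occur in $D$, then $R=0$ on all runs with this value. If it does, then $R=[\rho]$ on these runs. Since $[\rho]$ is a function of $r(b)$ and $r(c)$, at such a value

$$\mathbb E[R(U-V)\mid\{f\}]=\mathsf{Pr}_f(\rho\wedge p)-\mathsf{Pr}_f(\rho\wedge q)=0.$$

Thus $R(U-V)$ is orthogonal to every bounded function of $r(b)$ and to every bounded function of $r(c)$. In particular, it is orthogonal to $U$ and to $V$. Therefore $\mathbb E[R(U-V)^2]=0$. Every run has positive probability, so $U=V$ wherever $R=1$. □

We use this lemma to pass configurations back and forth between $b$ and $c$. A number $X\in(0,1]$ represents the counter value $\lfloor\log_2(1/X)\rfloor$. Each action corresponds to a condition on the old number $X$ and the new number $Y$:

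| keep | increment | decrement | test | guess |
|---|---|---|---|---|
| $Y=X$ | $2Y=X$ | $Y=2X$ | $X=Y=1$ | no condition |

For $e\in\{b,c\}$, let $\bar e$ be the other of these two channels. Put $b^*=a$ and $c^*=d$. We use the following atomic propositions and abbreviations.

- There is a *label* $\ell^e_{\iota,j}\in P_e$ for each instruction $\iota$ and each $j\in\mathbb Z_3$.
- There are propositions $x^e_k,y^e_k\in P_{e^*}$ for each counter $k$. We write $X^e_k=\mathsf{Pr}_e\,x^e_k$ and $Y^e_k=\mathsf{Pr}_e\,y^e_k$.
- The formula $\rho_e$ is the disjunction of all $\ell^e_{\iota,j}\wedge\ell^{\bar e}_{\iota',j+1}$ such that the target of $\iota$ is the source of $\iota'$. It says that $\bar e$ is one step ahead of $e$.

Let $\sigma$ be the conjunction of the following conditions, for all $e,f\in\{b,c\}$ and all counters $k$.

- (S1) Exactly one label of $e$ is true.
- (S2) $X^e_k>0$, and if the label of $e$ names $\iota$, then $X^e_k$ and $Y^e_k$ satisfy the condition for the action of $\iota$ on $k$.
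- (S3) $\mathsf{Pr}_e\,\rho_e>0$.
- (S4) $\mathsf{Pr}_f(\rho_e\wedge y^e_k)=\mathsf{Pr}_f(\rho_e\wedge x^{\bar e}_k)$.

Let $\mathit{init}$ say that the instruction in the label of $c$ has the initial state as its source, and that $X^c_k=1$ for all $k$.

LEMMA 14. *(i) Suppose that $\sigma$ holds throughout a $(\rho_b\vee\rho_c)$-closed set $D$ of runs of a protocol, and that $\mathit{init}$ holds on some run of $D$. Then the machine has a computation. If the protocol is finite, it has a bounded one.*

*(ii) If the machine has a computation, then there is a protocol in which $\sigma$ holds on all runs and $\mathit{init}$ holds on some run. If the computation is bounded, the protocol can be chosen finite.*

PROOF. (i) By (S4) and Lemma 13,

$$Y^e_k=X^{\bar e}_k\quad\text{on every run of }D\text{ that satisfies }\rho_e.\tag{2}$$

Let $r_0\in D$ satisfy $\mathit{init}$. Put $e_i=c$ for even $i$ and $e_i=b$ for odd $i$. Given $r_i\in D$, condition (S3) provides a run $r_{i+1}$ that agrees with $r_i$ on $e_i$ and satisfies $\rho_{e_i}$. Since $D$ is closed, $r_{i+1}\in D$.

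Let $\iota_i$ be the instruction in the label of $e_i$ on $r_i$. Let $\gamma_i$ be the configuration whose state is the source of $\iota_i$ and whose counters are represented by the numbers $X^{e_i}_k$ on $r_i$. By (2), the number $Y_k^{e_i}$ on $r_i$ equals $X_k^{e_{i+1}}$ on $r_{i+1}$. By (S2) and the definition of $\rho_{e_i}$, instruction $\iota_i$ therefore leads from $\gamma_i$ to $\gamma_{i+1}$.

Finally, $\gamma_i$ is determined by $e_i$ and $r_i(e_i)$. So a finite protocol yields only finitely many configurations.

(ii) Let the computation have configurations $\gamma_i$ and instructions $\iota_i$. Put $J=\mathbb N$ and $i^+=i+1$. If the computation is bounded, choose instead $i_0<i_1$ that are congruent modulo $6$ and satisfy $\gamma_{i_0}=\gamma_{i_1}$. In that case, put $J=\{0,\dots,i_1-1\}$ and redefine $(i_1-1)^+=i_0$.

Draw $i\in J$ from any distribution with full support. Of the two positions $i$ and $i^+$, give the even one to $c$ and the odd one to $b$. A channel $e$ carrying position $j$ has the label $\ell^e_{\iota_j,\,j\bmod3}$. Channel $e^*$ then carries independent coins that make $x^e_k$ true with probability $2^{-\gamma_j(k)}$ and $y^e_k$ true with probability $2^{-\gamma_{j^+}(k)}$. Here $\gamma_j(k)$ is the value of counter $k$ in $\gamma_j$.

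The channels of the path between $b$ and $c$ copy the value of $b$, and all channels off the path are constant. This is a Markov chain along the path, so it is a protocol.

Conditions (S1) and (S2) hold by construction. Because of the residues modulo $3$, the formula $\rho_e$ holds exactly when $\bar e$ carries the successor of the position of $e$. This gives (S3). On such runs the coins $y^e_k$ and $x_k^{\bar e}$ have the same bias, which gives (S4). Finally, $\mathit{init}$ holds when $c$ carries $0$. □

Thus the linear formula $\mathit{init}\wedge C_{\{b,c\}}\sigma$ is satisfiable if and only if the machine has a computation. It is satisfiable in a finite protocol if and only if the machine has a bounded computation.

LEMMA 15. *For every rational $0<\theta<1$, one can effectively replace $\sigma$ and $\mathit{init}$ by $\theta$-formulas for which Lemma 14 still holds.*

PROOF. Write $\theta=m/N$ with $1\le m<N$. The two formulas are built by conjunction and disjunction from propositional formulas and constraints of the forms

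$$2\,\mathsf{Pr}_f\alpha=\mathsf{Pr}_f\beta,\qquad\mathsf{Pr}_f\alpha=\mathsf{Pr}_f\beta,\qquad\mathsf{Pr}_f\alpha>0,$$

where $f\in\{b,c\}$ and $\alpha,\beta$ are propositional. The constant $1$ is written as $\mathsf{Pr}_f\top$.

We replace these constraints in four steps, each time using fresh atomic propositions of $f^*$. Each replacement implies the constraint that it replaces, which preserves part (i). For part (ii), we let $f^*$ carry additional coins and dice that are independent of everything else given the value of $f$. This keeps the model a protocol and does not change the beliefs of $b$ and $c$ about the old propositions. We choose the biases so that each replacement holds wherever the old constraint does.

Below, $z$ is a fresh atomic proposition. An *$n$-sided die* is a list of $n$ satisfiable formulas in fresh atomic propositions, exactly one of which is true under each assignment. In part (ii), all dice are fair.

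*Step 1.* Replace $2\,\mathsf{Pr}_f\alpha=\mathsf{Pr}_f\beta$ by

$$\mathsf{Pr}_f\alpha=\mathsf{Pr}_f(\beta\wedge z)\ \wedge\ \mathsf{Pr}_f\alpha=\mathsf{Pr}_f(\beta\wedge\neg z).$$

For (ii), let $z$ be fair.

*Step 2.* Take a die $\zeta_1,\dots,\zeta_N$ and put $\delta_i(\alpha)=(\zeta_i\wedge\alpha)\vee(\neg\zeta_i\wedge z)$. Replace $\mathsf{Pr}_f\alpha=\mathsf{Pr}_f\beta$ by

$$\bigwedge_i\big(\mathsf{Pr}_f\,\delta_i(\alpha)=\theta\ \wedge\ \mathsf{Pr}_f\,\delta_i(\beta)=\theta\big).$$

This implies $\mathsf{Pr}_f(\zeta_i\wedge\alpha)=\mathsf{Pr}_f(\zeta_i\wedge\beta)$ for each $i$, and summing gives the old constraint. For (ii), give $z$ the bias $(m-\mathsf{Pr}_f\alpha)/(N-1)$, which lies in $[0,1]$.

*Step 3.* Consider a constraint $\mathsf{Pr}_f\delta=\theta$. Let $\omega_0,\dots,\omega_{m-1}$ be the conjunctions of $\delta$ with the faces of an $m$-sided die. Let $\omega_m,\dots,\omega_{N-1}$ be the conjunctions of $\neg\delta$ with the faces of an $(N-m)$-sided die. With indices taken modulo $N$, replace the constraint by

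$$\bigwedge_{i\in\mathbb Z_N}\Box^\theta_f(\omega_i\vee\dots\vee\omega_{i+m-1}).$$

The probabilities of these $N$ disjunctions always add up to $m=N\theta$. If all are at least $\theta$, then all equal $\theta$. The disjunction for $i=0$ is equivalent to $\delta$. For (ii), if $\mathsf{Pr}_f\delta=\theta$, then each $\omega_i$ has probability $1/N$.

*Step 4.* Replace $\mathsf{Pr}_f\alpha>0$ by $\Box_f^\theta(\alpha\vee z)\wedge\neg\Box^\theta_fz$. For (ii), give $z$ the bias $\max\{0,\ \theta-(1-\theta)\mathsf{Pr}_f\alpha\}$. □

LEMMA 16. *If the network has a gateway, then there are effectively constructible polynomial formulas $\sigma$ and $\mathit{init}$ for which Lemma 14 holds.*

PROOF. Let $c$ be a gateway, and let $b$ and $d$ be channels adjacent to it on its two sides. We modify the construction so that it does not use $a$. Add the condition $\mathsf{Pr}_b\,\rho_c>0$, and redefine

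$$X^b_k=\mathsf{Pr}_b(y^c_k\mid\rho_c),\qquad Y^b_k=\mathsf{Pr}_b(x^c_k\mid\rho_b).$$

Conditional probabilities are eliminated by clearing their positive denominators. For each pair $(q,\rho)$ of the form $(x^c_k,\rho_b)$ or $(y^c_k,\rho_c)$, take a fresh $q'\in P_d$. Replace (S4) by the conditions

$$\mathsf{Pr}_c\,q'=(\mathsf{Pr}_c\,q)^2,\qquad\mathsf{Pr}_b(q'\mid\rho)=\mathsf{Pr}_b(q\mid\rho)^2.$$

Condition on $\rho$ and on a value of $b$ that occurs in $D$. All the remaining runs belong to $D$. By Lemma 3, $\mathsf{Pr}_b(q\mid\rho)$ is the mean of $\mathsf{Pr}_c\,q$ over these runs, and $\mathsf{Pr}_b(q'\mid\rho)$ is the mean of its square. The variance is therefore zero, so $\mathsf{Pr}_c\,q=\mathsf{Pr}_b(q\mid\rho)$ on each of them. This is statement (2), and the rest of part (i) is unchanged.

For part (ii), omit the coins on $a$ and add coins $q'$ with the squared biases to $d$. Channel $b$ carries only odd positions, and each of them has a predecessor. So the conditional probabilities are defined and have the intended values. □

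Lemmas 14–16 give the lower bounds in parts 4 and 5 of Theorem 2. For the upper bounds, a countable protocol together with the truth sets of all subformulas can be coded by a set of natural numbers, and correctness of such a code is an arithmetical condition. So satisfiability is $\Sigma^1_1$. Satisfiability in a finite protocol is recursively enumerable, as in Corollary 1. This completes the proof of Theorem 2. □

## 8. CONCLUSIONS

### 8.1 Executable Protocols

The protocols built for Theorem 1 and for the lower bounds can be carried out by message passing with private randomness. In the first case, take the leader of the $j$-th cluster, for $j\ge2$, to be the endpoint of $g_j$. The leaders then sample their blocks in the order given by (1) and distribute the shares. In the second case, the protocol is a Markov chain and can be sampled from left to right. In particular, on chains nothing is gained against the lower bounds by directing the channels.

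### 8.2 Common Belief

The lower bound in part 4 of Theorem 2 does not rely on the certainty built into $C_A$. Consider instead common $\theta$-belief of $b$ and $c$ [6, 13]. The formula $C^\theta\varphi$ holds on $r$ if $r$ belongs to a set $D$ of runs throughout which both channels give probability at least $\theta$ to "the run is in $D$ and satisfies $\varphi$".

Let $\rho=\rho_b\vee\rho_c$, and let $\sigma'$ be the conjunction of $\sigma$, $\rho$, $\mathsf{Pr}_b\,\rho=\theta$, and $\mathsf{Pr}_c\,\rho=\theta$. Suppose that $\mathit{init}\wedge\sigma'\wedge C^\theta\sigma'$ holds on a run. The runs of $D$ that satisfy $\sigma'$ exhaust the conditional probability of $\rho$. So they form a $\rho$-closed set, and Lemma 14(i) applies.

Conversely, modify the protocol of Lemma 14(ii) before the coins are tossed. With probabilities proportional to $\theta$, $1-\theta$, and $1-\theta$, keep both positions, replace that of $b$ by an unlabeled blank, or replace that of $c$ by an unlabeled blank. The runs with no blank form the required set $D$. The rewriting in Lemma 15 applies to $\sigma'$ unchanged.

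### 8.3 Other Networks and Observers

Connectivity cannot be dropped from Theorem 1. Add to Figure 1 a channel $e$ between two new parties. Its value is independent of the chain, so $\Box_e\sigma$ says that $\sigma$ holds on all runs. By Lemma 14, validity on this disconnected graph is $\Pi^1_1$-hard even without common knowledge.

We have considered only observers of single channels. The modalities for sets of channels proposed in [10] are not covered by our results. We also leave open the exact complexity of the decidable cases and the case of an irrational threshold $\theta$.
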